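# Quality Thresholds for Evolutionary Diversity Optimisation of Monotone Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolutionary algorithm DIVEA increases the entropy of a population while keeping every solution above a quality threshold. We determine how low this threshold has to be for monotone submodular functions under a uniform constraint. With threshold $(1/2-\varepsilon)\tau$, DIVEA reaches in expected polynomial time almost the entropy of the best population of quality $\tau$. With any larger constant than $1/2$, it can stay at entropy zero for exponential time. We then show that a *stricter* quality test, which also inspects random subsets of a solution, raises the constant to $1-1/e$. Beyond $1-1/e$, it is NP-hard to obtain any entropy at all, even when starting from the greedy solution.

## 1 Introduction

Monotone submodular functions describe coverage, influence and many other selection tasks, and a decision maker often wants several good selections that have little in common. Neumann, Bossek and Neumann [1] proposed the evolutionary algorithm DIVEA for this purpose. It mutates one solution at a time, rejects offspring below a quality threshold, and otherwise selects for entropy alone. Quality above the threshold earns no reward, so it is unclear whether the population can move to where good solutions are plentiful. We ask for which thresholds it can.

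### 1.1 Related work

The guarantees in [1] concern diversifying greedy sampling (DGS), which supplies the initial population. DIVEA itself is evaluated experimentally. Do et al. [2] proved trade-offs between quality and total Hamming distance for two greedy algorithms.

Runtime analyses of evolutionary diversity optimisation treat particular problems, such as OneMax and LeadingOnes [3], or permutation problems without a quality constraint [4]. Antipov, Neumann and Neumann [5] showed that replacing one individual at a time can leave a population stuck forever. For quality-diversity algorithms on submodular functions, the guarantee in [6] concerns solution quality rather than entropy. We know of no earlier guarantee comparing the entropy reached by DIVEA with the optimum for the instance.

Our analysis builds on several known ideas.

- Local search for a single solution has ratio $1/2$ [7]. Filmus and Ward [8] reach $1-1/e$ by maximising a weighted average over subsets of the solution. Buchbinder and Feldman [9] interpolate between the two with the ratios $1-(1+1/K)^{-K}$, which also appear below. Inspecting subsets is their idea. They use it in the objective, whereas we need it in the constraint, since selection is by entropy.
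- Dedicated algorithms can approximate a submodular and a linear objective together [10, 11], and could serve as a problem-specific replacement for mutation. Our question is what blind mutation achieves.
- Our comparison of stable and optimal populations follows price-of-anarchy arguments for congestion games [12].

### 1.2 Our contribution

We compare DIVEA with the most diverse population of $\mu$ solutions of value at least $\tau$. If the threshold is at most $(1/2-\varepsilon)\tau$, then DIVEA attains a fraction $1-O(\varepsilon)-O(1/\log\mu)$ of its entropy from every admissible start. The algorithm is unmodified and does not know $\tau$. For $\alpha$-submodular functions, $1/2$ becomes $\alpha^2/(1+\alpha^2)$.

We then give a hierarchy of stricter quality tests. Level $K$ raises the constant to $\rho_K=1-(1+1/K)^{-K}$, which tends to $1-1/e$, and leaves mutation and selection unchanged. Rejecting more solutions helps because it removes those in which the population could be trapped.

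All these constants are tight, and a relative loss of order $1/\log\mu$ does occur. Just above $1-1/e$, no efficient algorithm can guarantee more than entropy $O(m\log\mu)$ at the threshold that DGS sets with margin $m$, unless P = NP.

Section 2 defines the problem. Section 3 analyses DIVEA, Section 4 introduces the stricter tests, and Section 5 proves the limitations.

## 2 Problem Formulation

Let $V$ have $n\ge2$ elements and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone. Write $f(A\mid X)=f(X\cup A)-f(X)$. For $\alpha\in(0,1]$, we call $f$ *$\alpha$-submodular* if $f(v\mid X)\ge\alpha f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. The case $\alpha=1$ is submodularity. A set is *feasible* if it has at most $B\le n$ elements.

A population $P$ is a multiset of $\mu\ge2$ feasible sets. Let $N_v$ be the number of its members containing $v$. With logarithms to base 2, the entropy of [1] is
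$$H(P)=\frac1\mu\sum_{v\in V}h(N_v),\qquad h(N)=N\log\frac\mu N,\quad h(0)=0 .$$
It is at most $B\log\mu$. Let $OPT$ be an optimal feasible set. For $0<\tau\le f(OPT)$, let $H^*(\tau)$ be the largest entropy of a population whose members all have value at least $\tau$.

We state DIVEA with a monotone *test function* $g$. The algorithm of [1] is DIVEA($f$).

> **Algorithm 1: DIVEA($g$).** The input is a threshold $f_{\min}\ge0$ and a population $P$ whose members satisfy $g(P_i)\ge f_{\min}$. Repeat:
> 1. Copy a uniformly random member and flip each element independently with probability $1/n$, giving $X$.
> 2. If $|X|\le B$ and $g(X)\ge f_{\min}$, add $X$ and delete one member so that the remaining entropy is largest.

The entropy never decreases, because $X$ itself may be deleted.

For the analysis only, we add $B$ *blank* elements that $f$, $g$ and $H$ ignore. A *padded solution* is a set of exactly $B$ elements of this larger ground set. For a weight function $r$ we write $r(X)=\sum_{v\in X}r(v)$.

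## 3 Diverse Sets with the Standard Quality Test

### 3.1 From exchanges to entropy

We first reduce the analysis to a property of single solutions. The test $g$ has the *$(k,\varepsilon)$-exchange property for $\tau$* if the following holds. Let $S,O$ be padded solutions with $g(S)\ge f_{\min}$ and $f(O)\ge\tau$, and let $r\ge0$ be weights with
$$\Delta:=(1-\varepsilon)r(O)-r(S)>0 .$$
Then some padded solution $S'$ satisfies $|S'\setminus S|\le k$, $g(S')\ge f_{\min}$ and $r(S')\ge r(S)+\Delta/B$.

**Lemma 1.** *Let $k\ge1$ and $0<\varepsilon<1/12$, and let $g$ have the $(k,\varepsilon)$-exchange property for $\tau$. Within an expected number of $O(\varepsilon^{-1}\mu^3B^2n^{2k}\log\mu)$ iterations, DIVEA($g$) reaches*
$$H(P)\ \ge\ \frac{1-12\varepsilon}{1+2/\log\mu}\,H^*(\tau).\tag{1}$$

*Proof.* Let $Q$ attain $H^*(\tau)$, with counts $M_v$. We may assume $H(Q)>0$. Then $\mu H(Q)\ge1$, since $h$ is concave and $h(1),h(\mu-1)\ge1$.

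Put $d(N)=h(N+1)-h(N)$. For $1\le N<\mu$,
$$0<N\big(d(N-1)-d(N)\big)=(\log e)\int_0^1\frac{2(1-x)}{1-x^2/N^2}\,dx\le2,\tag{2}$$
as the integral is largest for $N=1$. Let $s=-d(\mu-1)=h(\mu-1)<3/2$.

For each member $P_i$ define weights $r_i$. A blank has weight $s$. An element of $V$ that occurs in $N$ of the *other* members has weight $d(N)+s\ge0$. Replacing $P_i$ by a padded solution $X$ changes $\mu H$ by exactly $r_i(X)-r_i(P_i)$.

Call $P$ *stable* if

- (a) $(1-\varepsilon)r_i(Q_j)-r_i(P_i)\le\varepsilon/\mu$ for all $i,j$, and
- (b) every member that has a blank contains all $v\in V$ with $N_v<\mu/4$.

*Reaching a stable population.* If (a) fails, the exchange property gives a mutation of at most $2k$ bits that increases $\mu H$ by at least $\varepsilon/(\mu B)$. If (b) fails, adding a missing element $v$ passes the monotone test and gains $d(N_v)>1/4$. Indeed, $d(0)\ge1$, and for $1\le N<\mu/4$ Jensen's inequality gives
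$$d(N)=\int_N^{N+1}\log\frac{\mu}{ex}\,dx\ge\log\frac{4N+1}{e(N+1/2)}\ge\log\frac{10}{3e}>\frac14 .$$
A prescribed parent and mutation of this kind are chosen with probability at least $1/(e\mu n^{2k})$. Since $\mu H\le\mu B\log\mu$, a stable population is reached in the stated time.

*Total weight of a stable population.* For $v\in P_i\cap V$, inequality (2) and $1/j\le\log(1+1/j)$ give
$$r_i(v)=d(N_v-1)-d(\mu-1)\le\sum_{j=N_v}^{\mu-1}\frac2j\le2\log\frac{\mu}{N_v}.$$
A member has at most as many blanks as it misses elements of $V$. By (b), the total number of blanks is therefore at most $\sum_{v:N_v\ge\mu/4}(\mu-N_v)$. Concavity gives $h(N)\ge\frac23(\mu-N)$ for $N\ge\mu/4$, so this sum is at most $\frac32\mu H(P)$. Hence
$$\sum_i r_i(P_i)\le2\mu H(P)+\tfrac32s\mu H(P)\le5\mu H(P).\tag{3}$$

*Comparison with $Q$.* Let
$$\bar d_v=\frac1\mu\sum_i(r_i(v)-s)=\frac{N_v}\mu d(N_v-1)+\Big(1-\frac{N_v}\mu\Big)d(N_v),$$
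omitting terms with coefficient zero. Concavity gives $h(M_v)\le h(N_v)+(M_v-N_v)\bar d_v$. By the definition of $r_i$ and by (2),
$$\sum_vM_v\bar d_v=\frac1\mu\sum_{i,j}r_i(Q_j)-\mu sB,$$
$$\sum_vN_v\bar d_v\ge\sum_ir_i(P_i)-\mu sB-2\sum_{v:N_v\ge1}\Big(1-\frac{N_v}\mu\Big).$$
Condition (a) implies $r_i(Q_j)-r_i(P_i)\le2\varepsilon(r_i(P_i)+1/\mu)$. Together with (3), this yields
$$\mu H(Q)\le(1+10\varepsilon)\mu H(P)+2\varepsilon+2\sum_{v:N_v\ge1}\Big(1-\frac{N_v}\mu\Big).\tag{4}$$
For $N\ge1$, concavity gives $1-N/\mu\le h(N)/\log\mu$. Also $2\varepsilon\le2\varepsilon\mu H(Q)$. Thus $(1-2\varepsilon)H(Q)\le(1+10\varepsilon+2/\log\mu)H(P)$, which implies (1). ∎

The last sum in (4) is at most $n$. For large populations we therefore also get $H(P)\ge(1-12\varepsilon)H^*(\tau)-2n/\mu$.

### 3.2 Analysis of DIVEA

A single swap may gain entropy and lose quality, or the reverse. We combine several swaps using a standard rounding argument.

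**Lemma 2.** *Let $w_1,\dots,w_L$ be non-negative weights on a set $W$ of size $b$, and let $L-1\le k\le b$. There are $k$-element sets $D,A\subseteq W$ such that, for all $j$,*
$$w_j(D)\le\frac{k+L-1}{b}\,w_j(W),\qquad w_j(A)\ge\frac{k-L+1}{b}\,w_j(W).$$

*Proof.* A vertex of the intersection of $[0,1]^W$ with $L$ half-spaces has at most $L$ fractional coordinates. Rounding them changes the coordinate sum by less than $L$.

For $D$ we may assume $k+L-1\le b$. Maximise the coordinate sum subject to the $L$ upper bounds. The uniform vector shows that the optimum is at least $k+L-1$. Round an optimal vertex down and keep $k$ of its elements.

For $A$, minimise the coordinate sum subject to the $L$ lower bounds. The optimum is at most $k-L+1$. Round an optimal vertex up and extend it to $k$ elements. ∎

**Theorem 1.** *Let $f$ be monotone and $\alpha$-submodular, let $0<\varepsilon<1/12$, and suppose*
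$$f_{\min}\le(1-\varepsilon)\frac{\alpha^2}{1+\alpha^2}\,\tau .$$
*From any initial population meeting the threshold, DIVEA($f$) reaches (1) within an expected number of $n^{O(1/\varepsilon)}\mu^3\log\mu$ iterations.*

*Proof.* We verify the exchange property for $k=\lceil2/\varepsilon\rceil$. Let $b=|S\setminus O|=|O\setminus S|$. If $b\le k$, take $S'=O$. Otherwise put $\eta=(k+1)/b$ and $\theta=(k-1)/b$, so that $(1-\varepsilon)\eta\le\theta\le\eta\le1$.

Order $S\setminus O$ and let $\ell(u)$ be the marginal value of $u$ with respect to its predecessors. Then $\ell(S\setminus O)\le f(S)$. Lemma 2 gives a $k$-element set $D\subseteq S\setminus O$ with $\ell(D)\le\eta f(S)$ and $r(D)\le\eta r(S\setminus O)$. Let $T=S\setminus D$. If we put $D$ back in order, each $u$ gains at most $\ell(u)/\alpha$. Hence $f(T)\ge(1-\eta/\alpha)f(S)$. Since also $f(T)\ge0$, we obtain $f(T)\ge(1-\eta/\alpha)f_{\min}$.

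Now order $O\setminus S$ and let $w(o)$ be the marginal value of $o$ with respect to $T$ and its predecessors. As $S\cap O\subseteq T$, we have $w(O\setminus S)\ge\tau-f(T)$. Lemma 2 gives a $k$-element set $A\subseteq O\setminus S$ with $w(A)\ge\theta w(O\setminus S)$ and $r(A)\ge\theta r(O\setminus S)$. For $S'=T\cup A$,
$$\begin{aligned}f(S')&\ge f(T)+\alpha w(A)\ge(1-\alpha\theta)f(T)+\alpha\theta\tau\\&\ge f_{\min}-(\alpha\theta+\eta/\alpha)f_{\min}+\alpha\theta\tau\ \ge\ f_{\min}.\end{aligned}$$
The last step uses $(\alpha\theta+\eta/\alpha)f_{\min}\le\eta\frac{1+\alpha^2}{\alpha}f_{\min}\le(1-\varepsilon)\eta\alpha\tau$.

Finally, $r(S\cap O)\ge0$ gives
$$r(S')-r(S)\ge\theta r(O\setminus S)-\eta r(S\setminus O)\ge\eta\big((1-\varepsilon)r(O)-r(S)\big).\tag{5}$$
As $\eta\ge1/B$, Lemma 1 applies. ∎

## 4 Diverse Sets with a Subsampled Quality Test

In this section $f$ is submodular. Fix $K\ge1$. For $0\le i\le K$, let $R_i$ contain each element independently with probability $i/K$, and put
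$$F_i(X)=\mathbb E f(X\cap R_i),\qquad a_i=1-(1+1/K)^{-i}.$$
With $\rho_K=a_K$, our test function is
$$f_K(X)=\rho_K\,q(X),\qquad q(X)=\min_{1\le i\le K}\frac{F_i(X)}{a_i}.$$
A solution passes if it meets the threshold and its random subsets meet suitably lowered thresholds. Note that $f_1=f$. For $i\ge1$ the constants satisfy
$$K(a_i-a_{i-1})=1-a_i,\qquad a_i\le i a_1=\frac{i}{K+1}.\tag{6}$$

Each $F_i$ is monotone and submodular. Let $\varphi(t)$ be the expected value of $f$ on a random subset of $X$ taken at rate $t$. This function is concave [13], and $\sum_{u\in X}F_i(u\mid X-u)=t\varphi'(t)$ at $t=i/K$. For $i\ge1$ it follows that
$$F_i(X)\ge\frac iKf(X),\qquad\sum_{u\in X}F_i(u\mid X-u)\le i\big(F_i(X)-F_{i-1}(X)\big)\le F_i(X).\tag{7}$$
In particular $q\ge f$, while the term $i=K$ gives $f_K\le f$.

The second inequality in (7) explains the test. If a solution only just passes at level $i$, then passing at level $i-1$ forces its elements to be cheap to remove at level $i$.

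### 4.1 Exchanges for the subsampled test

**Lemma 3.** *For $0<\varepsilon\le1$ there is $k_0=O(K^4/\varepsilon^5)$ with the following property. Let $S,O$ be padded solutions with $f(O)\ge\tau$, let $r\ge0$, and let $0\le\sigma\le\min\{q(S),(1-\varepsilon)\tau\}$. Then there are $\eta\in[1/B,1]$ and a padded solution $S'$ with $|S'\setminus S|\le k_0$ such that*
$$q(S')\ge\sigma+\eta\big((1-\varepsilon)\tau-\sigma\big),\qquad r(S')\ge r(S)+\eta\big((1-\varepsilon)r(O)-r(S)\big).$$

*Proof.* Put
$$\gamma=\varepsilon/6,\quad L=K+1,\quad k=\lfloor2L^2/\gamma^3\rfloor+1,\quad k_0=\lceil2kL^2/\gamma^2\rceil .$$
Let $b=|S\setminus O|$. If $b\le k_0$, take $S'=O$ and $\eta=1$. Otherwise set $\eta=(1+4\gamma)k/b$ and $\theta=(1-\gamma)k/b$. Then $(1-5\gamma)\eta\le\theta\le\eta\le1/L$.

We may replace $f$ by the monotone submodular function $\min\{f,\tau\}$. This cannot increase $q$, and it preserves $q(S)\ge\sigma$: either $f(S)\le\tau$ and $q(S)$ is unchanged, or the new $q(S)$ is at least $\tau$. So assume $f\le\tau$.

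Let $\Lambda_0=r(S\setminus O)$, and for $1\le i\le K$ let
$$c_i=\sum_{u\in S\cap O}F_i(u\mid S-u),\qquad\Lambda_i=i\Big(F_i(S)-F_{i-1}(S)+\frac{\gamma\tau}K\Big)-c_i .$$
By (7), $0<\Lambda_i\le2\tau$ for $i\ge1$.

*Removing elements.* Start with $X=S$. For $u\in X\setminus O$ define the current costs $\ell_0(u)=r(u)$ and $\ell_i(u)=F_i(u\mid X-u)$ for $i\ge1$. Call $u$ *light* if $\ell_i(u)\le L\Lambda_i/(\gamma b)$ for all $0\le i\le K$. Remove a uniformly random light element, and do so $k$ times.

Before each step,
$$\sum_{u\in X\setminus O}\ell_i(u)\le\Lambda_i\qquad(0\le i\le K).\tag{8}$$
This is clear for $i=0$. Let $i\ge1$. Only light elements have been removed and $F_0$ is constant, so
$$F_{i-1}(S)-F_{i-1}(X)\le\frac{2kL\tau}{\gamma b}\le\frac{\gamma\tau}K .$$
Now apply (7) to $X$. We have $F_i(X)\le F_i(S)$, and by submodularity the elements of $S\cap O$ contribute at least $c_i$ to the sum in (7). This proves (8).

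By (8), at most $\gamma b$ elements are not light. Since $k\le\gamma b$, at least $(1-2\gamma)b$ are light. Given the past, the $i$-th cost of the next removed element therefore has mean at most $(1+3\gamma)\Lambda_i/b$ and variance at most $2L\Lambda_i^2/(\gamma b^2)$.

The centred costs are martingale differences. By Chebyshev's inequality, their sum exceeds $\gamma k\Lambda_i/b$ with probability at most $2L/(\gamma^3k)<1/L$. (If $\Lambda_0=0$, all costs $\ell_0$ vanish.) Hence in some outcome the $i$-th total cost is at most $\eta\Lambda_i$ for every $i$. The set $D$ removed in this outcome satisfies
$$r(D)\le\eta r(S\setminus O),\qquad F_i(S\setminus D)\ge F_i(S)-\eta\Lambda_i\quad(1\le i\le K).$$

*Adding elements.* Order $O\setminus S$. Let $w_i(o)$ be the marginal value of $o$ under $F_i$ with respect to $S$ and its predecessors. For $Y=S\cap R_i$, submodularity gives
$$\tau-f(Y)\le f(O\setminus S\mid Y)+\sum_{u\in S\cap O}f(u\mid Y-u).$$
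Multiply by $i/K$ and take expectations. The sum becomes $c_i$. The first inequality in (7), applied to $f(\cdot\mid Y)$, bounds the other term on the right by $F_i(S\cup O)-F_i(S)$. Thus
$$w_i(O\setminus S)\ge\frac iK\big(\tau-F_i(S)\big)-c_i .$$
Since $k-K\ge(1-\gamma)k$, Lemma 2 gives a $k$-element set $A\subseteq O\setminus S$ carrying at least a fraction $\theta$ of each of $r,w_1,\dots,w_K$. Let $S'=(S\setminus D)\cup A$. The claim about $r$ follows as in (5).

*Checking every level.* By submodularity, $F_i(S')\ge F_i(S\setminus D)+w_i(A)$. Inserting the bounds above and discarding $(\eta-\theta)c_i\ge0$, we obtain
$$F_i(S')\ge\Big(1-\eta i-\frac{\theta i}K\Big)F_i(S)+\eta i\,F_{i-1}(S)+\frac iK(\theta-\eta\gamma)\tau .$$
The coefficients of $F_i(S)$ and $F_{i-1}(S)$ are non-negative because $\eta L\le1$. We may therefore substitute $F_j(S)\ge a_j\sigma$, which also holds for $j=0$. By (6),
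$$\begin{aligned}F_i(S')&\ge a_i\sigma+\frac iK\Big((\theta-\eta\gamma)\tau-\eta(1-a_i)\sigma-\theta a_i\sigma\Big)\\&\ge a_i\sigma+\frac iK\,\eta\big((1-\varepsilon)\tau-\sigma\big).\end{aligned}$$
The last bracket is non-negative and $i/K\ge a_i$. Dividing by $a_i$ completes the proof. ∎

### 4.2 The resulting algorithm

The test can be evaluated from values of $f$ alone. Let $\zeta=\varepsilon/(2B)$. Before the run, draw $O(K^2\zeta^{-2}(n+\log K))$ independent copies of each $R_i$. Replace every $F_i$ in the definition of $f_K$ by its empirical mean, divide by $1+\zeta/2$, and call the result $g$.

This function is monotone and always satisfies $g\le f$. Each sample $f(X\cap R_i)$ lies in $[0,f(X)]$ and has mean at least $f(X)/K$. By Hoeffding's inequality and a union bound over all $X$ and $i$, with probability at least $1-2^{-n}$ all relative errors are at most $\zeta/2$. In that case
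$$(1-\zeta)f_K\le g\le f_K .\tag{9}$$

To find a first solution that passes the test, we run the (1+1) EA on $g$. It keeps one set, mutates it as in Algorithm 1, and accepts a feasible offspring whose $g$-value is no smaller.

**Theorem 2.** *Let $f$ be monotone and submodular, let $0<\varepsilon<1/12$, and let $g$ be monotone and satisfy (9). Suppose $f_{\min}\le(1-2\varepsilon)\rho_K\tau$.*

1. *From any feasible set, the (1+1) EA reaches $g\ge f_{\min}$.*
2. *From any population passing this test, DIVEA($g$) reaches (1), and all its solutions satisfy $f\ge f_{\min}$.*

*Each phase takes an expected number of at most $n^{O(K^4/\varepsilon^5)}\mu^3\log\mu$ iterations.*

*Proof.* Let $0\le\sigma\le(1-2\varepsilon)\tau$ and $g(S)\ge\rho_K\sigma$. Then $q(S)\ge\sigma$, and the set $S'$ of Lemma 3 satisfies
$$g(S')\ge(1-\zeta)\rho_K\Big(\sigma+\frac{\varepsilon\tau}B\Big)\ge\rho_K\sigma+\frac{\rho_K\varepsilon\tau}{2B}.$$

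For the first claim, take $O=OPT$, $r=0$ and $\sigma=g(S)/\rho_K$. While $g(S)<f_{\min}$, each iteration gains at least $\rho_K\varepsilon\tau/(2B)$ with probability at least $1/(en^{2k_0})$. At most $\lceil2B/\varepsilon\rceil$ such gains are needed.

For the second claim, take $\sigma=f_{\min}/\rho_K$. This gives the $(k_0,\varepsilon)$-exchange property, and Lemma 1 applies. ∎

With $K=\lceil1/\varepsilon\rceil$, Theorem 2 covers thresholds up to $(1-1/e-O(\varepsilon))\tau$.

## 5 Limitations

### 5.1 Limitations of DIVEA

We first show that the constants in Theorems 1 and 2 are tight. The instances adapt the familiar row-and-column example for greedy coverage.

**Theorem 3.** *Fix either*

- *(a) $\alpha\in(0,1]$ and $\rho\in\big(\frac{\alpha^2}{1+\alpha^2},1\big)$, with test $g=f$; or*
- *(b) $\alpha=1$, $K\ge1$ and $\rho\in\big(\rho_K,\frac{K+1}K\rho_K\big)$, with test $g=f_K$.*

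*There is $\delta>0$ such that for all $B$ and $\mu$ there are a monotone $\alpha$-submodular $f$ with $f(OPT)=1$ and $H^*(1)=B\log\mu$, and a feasible $S$ with $g(S)=\rho$, for which the following holds. Started from $\mu$ copies of $S$ with $f_{\min}=\rho$, DIVEA($g$) has entropy zero after $t$ iterations with probability at least $1-t/\lceil\delta B\rceil!$.*

*Proof.* The ground set consists of a set $S$ of size $B$ and $B$ further classes of $\mu$ elements each. For a set $X$, let $x=|S\setminus X|/B$ and let $y$ be the fraction of classes that $X$ meets. Put
$$f(X)=1-\big(1-p\,u(1-x)\big)\big(1-w(y)\big),$$
where $p\in(0,1)$ and $u,w$ are increasing piecewise linear bijections of $[0,1]$. The function $u$ has slope $c$ on $[0,1-\delta]$ and slope $c/\alpha$ afterwards. The function $w$ has slope $\alpha c'$ on $[0,\delta]$ and slope $c'$ afterwards. The normalising constants $c,c'$ tend to 1 as $\delta\to0$.

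Every marginal value is an increment of $u$ or $w$ times a non-negative factor that does not increase with $X$. So $f$ is monotone and $\alpha$-submodular. There are $\mu$ disjoint transversals of the classes, each of value 1.

Consider a feasible $X$ with $0<x\le\delta$. It has at most $xB$ elements outside $S$.

In case (a), take $p=\rho$. Then
$$1-f(X)\ge1-\rho+x\Big(\frac{\rho c}\alpha-(1-\rho)\alpha c'-\rho cc'x\Big).$$
The bracket is positive for small $\delta$, because $\rho/\alpha>(1-\rho)\alpha$.

In case (b), $u$ and $w$ are the identity. Take $p=\frac{K\rho}{(K+1)\rho_K}>\frac K{K+1}$. Then $F_i(S)=pi/K$. By (6), the minimum defining $q(S)$ is attained at $i=1$, and $f_K(S)=\rho$. Moreover,
$$1-F_1(X)\ge\Big(1-\frac{p(1-x)}K\Big)\Big(1-\frac xK\Big)=1-F_1(S)+\frac xK\Big(p+\frac{p(1-x)}K-1\Big).$$
Again the last bracket is positive for small $\delta$.

In both cases $X$ fails the test. So an accepted offspring of $S$ other than $S$ flips at least $j=\lceil\delta B\rceil$ elements of $S$. This has probability at most $\binom Bjn^{-j}\le1/j!$. ∎

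Next we show that DIVEA can lose a fraction of order $1/\log\mu$, however small the constant $f_{\min}/\tau$ is.

**Theorem 4.** *Let $p\ge3$ be an integer, $B=p+1$, and $\mu$ a multiple of $2p$. There are a monotone submodular $f$ and an initial population such that DIVEA($f$) with $f_{\min}=2.6$ stays at entropy $B\log\mu-1$ forever, while $H^*(p)=B\log\mu$.*

*Proof.* Take $p$ types with $\mu$ elements each, $\mu/2$ special elements and $\mu$ worthless elements. Let $f(X)$ be the number of types in $X$, plus $3/2$ if $X$ contains a special element, plus $1/(10p)$ for each typed element of $X$. Disjoint sets with one element of each type and one worthless element show that $H^*(p)=B\log\mu$.

Partition the typed elements into $\mu$ groups of $p$ elements of equal type. Each $P_i$ consists of one group and one special element, with every special element used twice. Then $f(P_i)=2.6$ and $H(P)=B\log\mu-1$.

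Relative to the other members, $P_i$ contributes $B\log\mu-2$ to $\mu H$. An element they do not use contributes $\log\mu>2$. One they use once contributes $\log\mu-2$, and one they use twice contributes less. So a replacement $X$ that is at least as good contains at most one element used by the other members.

Thus $X$ cannot contain three types, nor a special element and two types. To reach value $2.6$ it must consist of one special element and $p$ elements of one type. These typed elements must be those of $P_i$. The special element must be used only once by the others, so it is also that of $P_i$. Hence $X=P_i$. ∎

### 5.2 Limitations of all efficient algorithms

DGS with margin $m$ chooses $B-m$ elements greedily and completes them at random $\mu$ times. In [1], $f_{\min}$ is the smallest of the resulting values. We show that this threshold can be too high for any efficient method.

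We use the following result of Feige [14, Theorem 5.3 and its proof]. Let $\xi>0$, and consider a budget $B$ and a family of subsets of a universe $U$, each of size $|U|/B$. It is NP-hard to distinguish the case where $B$ of the sets cover $U$ from the case where any $B$ of them cover at most $(1-1/e+\xi)|U|$ points.

**Theorem 5.** *Fix a rational $\varepsilon\in(0,1/3]$. Let $0\le m\le\varepsilon^2B/8$ and $\mu\ge2$ be polynomially bounded, efficiently computable functions of $B$. Consider weighted maximum coverage instances with $H^*(f(OPT))=B\log\mu$ on which DGS with margin $m$ sets $f_{\min}\le(1-1/e+\varepsilon)f(OPT)$. Unless P = NP, no polynomial-time algorithm finds, on all these instances, a population that meets $f_{\min}$ and has entropy greater than $(3m/\varepsilon)\log(e\mu)$.*

For $m=0$, this rules out any positive entropy.

*Proof.* Take an instance of Feige's problem. We may assume that $B$ exceeds any fixed constant. Put $\lambda=1+\varepsilon$ and $\beta=1-\lambda/B$.

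Create rows $1,\dots,B-m$, where row $j$ has weight $(\lambda/B)\beta^{j-1}$, and one further row of weight $\beta^{B-m}$. The weights sum to 1. Each row is a copy of $U$ with its weight spread evenly. For $j\le B-m$, an element $s_j$ covers row $j$. For every set $Y$ of the family there are $\mu$ elements, each covering $Y$ in all rows.

Greedy chooses $s_1,\dots,s_{B-m}$ in this order, since in step $j$ a copy of a set gains only $\beta^{j-1}/B$. Call this solution $S$. Then $f(S)=1-\beta^{B-m}$ and $f(S)\le f_{\min}\le f(S)+m/B$. As $\beta^B\to e^{-1-\varepsilon}$, we have $f_{\min}\le1-1/e+\varepsilon$ for large $B$.

Suppose that $B$ sets cover $U$. Then there are $\mu$ disjoint solutions of size $B$ and value 1, so the instance is of the stated kind.

Let $X$ be feasible with $f(X)\ge f_{\min}$. Put $z=|S\setminus X|$ and $y=|X\setminus S|\le z+m$. Let $\kappa$ be the fraction of $U$ left uncovered by the $y$ sets in $X$. The rows that $X$ does not select weigh at least $\beta^{B-m-z}$, so $f(X)\ge f(S)$ forces
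$$\kappa\le\beta^z\le e^{-\lambda z/B}.\tag{10}$$

If $y\le\varepsilon B/2$, then $\kappa\ge1-y/B\ge e^{-(1+\varepsilon/2)y/B}$. By (10), $(1+\varepsilon)z\le(1+\varepsilon/2)y$. Together with $y\le z+m$, this gives $z\le y\le3m/\varepsilon$. Use $h(N)\le N\log\mu$ outside $S$ and $h(N)\le(\mu-N)\log e$ inside $S$. It follows that a population of such solutions has entropy at most $(3m/\varepsilon)\log(e\mu)$.

A population of greater entropy therefore has a member with $y>\varepsilon B/2$. Extend its $y$ sets by $B-y$ greedy steps on $U$. Each step multiplies the uncovered fraction by at most $1-1/B$. By (10), the final uncovered fraction is at most
$$\exp\Big(-\frac{\lambda(y-m)}B-\frac{B-y}B\Big)=\exp\Big(-1-\frac{\varepsilon y}B+\frac{\lambda m}B\Big)\le e^{-1-\varepsilon^2/4}.$$
For $\xi<e^{-1}-e^{-1-\varepsilon^2/4}$, no such $B$ sets exist in the second case of Feige's problem. Running the algorithm and greedily extending each returned solution thus distinguishes the two cases. ∎

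## 6 Conclusions

For monotone submodular functions under a uniform constraint, the worst-case behaviour of DIVEA changes abruptly at threshold $\tau/2$. Below it, DIVEA nearly matches the entropy of every population of quality $\tau$. Above it, DIVEA may gain nothing. Testing random subsets moves this transition arbitrarily close to $(1-1/e)\tau$, the limit for efficient algorithms.

The results do not extend to general knapsack constraints, even for linear $f$. Take $B$ unit-cost items of total value $\rho\in(0,1)$ and $\mu$ items of cost $B$ and value 1. With threshold $\rho$, leaving the set of small items requires flipping $B+1$ bits, however small $\rho$ is.

Two questions remain open. The exponent in Theorem 2 is large, and we have not studied how far it can be reduced or how the test performs in practice. Also, the trap in Theorem 3 is not a greedy solution. We do not know whether a greedy start helps the unmodified algorithm for thresholds between $\tau/2$ and $(1-1/e)\tau$.

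## References

1. A. Neumann, J. Bossek, F. Neumann. Computing diverse sets of solutions for monotone submodular optimisation problems. arXiv:2010.11486, 2020.
2. A. V. Do, M. Guo, A. Neumann, F. Neumann. Diverse approximations for monotone submodular maximization problems with a matroid constraint. IJCAI 2023.
3. W. Gao, F. Neumann. Runtime analysis for maximizing population diversity in single-objective optimization. GECCO 2014.
4. A. V. Do, M. Guo, A. Neumann, F. Neumann. Analysis of evolutionary diversity optimization for permutation problems. *ACM Trans. Evol. Learn. Optim.* 2(3), 2022.
5. D. Antipov, A. Neumann, F. Neumann. Local optima in diversity optimization: non-trivial offspring population is essential. arXiv:2407.08963, 2024.
6. J. Bossek, D. Sudholt. Runtime analysis of quality diversity algorithms. GECCO 2023.
7. G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.
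8. Y. Filmus, J. Ward. A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. FOCS 2012.
9. N. Buchbinder, M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. FOCS 2024.
10. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
11. M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42(4), 2017.
12. G. Christodoulou, E. Koutsoupias. The price of anarchy of finite congestion games. STOC 2005.
13. G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.
14. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4), 1998.
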